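# Outrunning a Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from a Learner (LfL), an *observer* that sees no rewards watches another agent improve and tries to do better than it. Existing guarantees come from inverting a known update rule. We ask what can be guaranteed when the *observer* knows only that the *learner*'s return goes up. For known dynamics and rewards linear in $d$ features, the answer is the area between the learning curve and the best staircase with about $d$ steps lying above it. We construct an *observer*, ignorant of both the curve and the learning algorithm, whose average return exceeds the *learner*'s by a fraction $1-\beta$ of this area, up to an error $\varepsilon$, for staircases with $O(\beta^{-3}d\log(d/\varepsilon))$ steps. Conversely, on no curve can an *observer* guarantee more than the area for $d$ steps, and the logarithm cannot be removed. The guarantee tolerates decreases in return and extends to one sampled trajectory per update. It holds even in environments where no single deviation from the *learner*'s policy is safe.

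## 1. Introduction

A novice is training for a sailing contest whose scoring system is secret. The judges mark each of her runs, and she keeps the changes that raise her mark. A rival watches from the shore. He knows the boat and the water, and he sees all her manoeuvres. Every evening he sails one run himself. He never sees a mark, not even his own, and he has no idea how she decides what to try next. *Can he be sure to end the season with a higher total than hers, and by how much?*

Jacq et al. (2019) introduced LfL for situations of this kind. Their problem statement assumes only that the observed policies improve. Their solution assumes soft policy improvements, in which case two consecutive policies reveal the reward up to shaping. In their experiments, however, the *observer* often beats *learners* that follow other rules. This suggests that improvement alone may be enough to get ahead.

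There are reasons for doubt. An improvement reveals only one linear inequality on the reward. At every moment, the history may be compatible with a reward for which the *learner* is already optimal, so that any deviation loses. The *observer* also has no feedback with which to detect such losses.

Our first contribution is an *observer* that gets ahead nonetheless, against every improving *learner*. Cut the run into $m$ phases, and consider a prophet who plays, throughout each phase, the policy that the *learner* will reach at its end. With $m=O(d\log(d/\varepsilon))$ and the least favourable cut, our *observer* obtains almost all of the prophet's advantage.

Our second contribution is a converse. For every learning curve, the prophet with $d$ phases cannot be beaten in the worst case, and the order $d\log(d/\varepsilon)$ in our guarantee is optimal. For example, against a *learner* that gains $\Delta$ at constant speed over a long run, the best guaranteed lead is $\Delta/d$ per round, up to a logarithmic factor.

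Our third contribution is to obtain the same lead, up to a vanishing error, from one trajectory per policy. The computation requires log-concave sampling and one convex program per round.

## 2. Problem setting

Consider a finite Markov Decision Process (MDP) whose dynamics, initial distribution and discount $\gamma$ are known to the *observer*. The reward is $r(s,a)=\langle\theta,\phi(s,a)\rangle$, with known features $\phi(s,a)\in\mathbb R^d$ and unknown $\theta$. Norms are Euclidean, and $\|\phi(s,a)\|\le1$, $\|\theta\|\le1$. After rescaling, indicator features cover arbitrary rewards with $d=|\mathcal S||\mathcal A|$. Write

$$x(\pi)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t)\Big],\qquad \mathcal J(\pi)=\langle\theta,x(\pi)\rangle .$$

The set $X$ of all vectors $x(\pi)$ is a convex polytope in the unit ball.

At round $k=1,\dots,K$, the *learner* shows a policy $\pi_k$. The *observer* then plays a policy $\sigma_k$ and receives no feedback. Put $x_k=x(\pi_k)$ and $J_k=\mathcal J(\pi_k)$. We call $J=(J_1,\dots,J_K)$ the *learning curve* and

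$$\xi=\max_{i\le j}\,(J_i-J_j)\in[0,2]$$

its *drawdown*. The *learner* is *improving* if $\xi=0$. Its policies may be produced in any way, including in reaction to the *observer*.

The *observer* wants to maximize

$$\mathrm{Lead}=\frac1K\sum_{k=1}^K\big(\mathcal J(\sigma_k)-J_k\big).$$

Perfect imitation has lead zero. If an improving *learner* is interrupted at a uniformly random round, the lead is the expected amount by which the *observer* beats the best policy shown so far.

## 3. Certified improvements

The obvious approach is to play only policies that are at least as good as $\pi_k$ under every reward compatible with the history. It can fail completely, with two features and a curve of any shape.

**Proposition 1 (Safety at every round forces imitation).** *Let $0\le J_1\le\dots\le J_K\le1/2$. There are an MDP with $d=2$ and a learner with curve $J$ such that the following holds. If an observer ensures $\mathbb E\mathcal J(\sigma_k)\ge\mathcal J(\pi_k)$ at every round, for every reward and improving learner in this MDP, then it copies this learner at every round.*

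*Proof.* See Appendix D. □

The same construction rules out a guaranteed advantage at a round fixed in advance. To get ahead, the *observer* must sometimes lose under a plausible reward, and must cover the loss with gains made under that same reward at other times.

## 4. Gaining a lead from arbitrary improvements

### 4.1. Staircase gaps

Given a partition of $\{1,\dots,K\}$ into intervals, called *phases*, let $\bar k$ be the last round of the phase containing $k$. The *staircase gap* is

$$\Gamma_m(J)=\min_{\text{at most }m\text{ phases}}\ \frac1K\sum_{k=1}^K\big(J_{\bar k}-J_k\big).$$

For a nondecreasing curve, this is the normalized area between the curve and the best $m$-step staircase above it. In particular, $\Gamma_1$ is the *learner*'s average regret against its own final policy.

**Lemma 1 (Size of the gap).** *Let $J$ be nondecreasing and $\Delta=J_K-J_1$.*

- *(A) $\Gamma_m\le\Delta/m$.*
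- *(B) If every increment is at most $\delta>0$, then $\Gamma_m\ge\dfrac{\Delta^2}{2mK\delta}-\dfrac{\Delta}{2K}$.*
- *(C) If $J$ is concave, then $\Gamma_m\ge\Gamma_1/m-\Delta/K$.*

*Proof.* See Appendix A. □

### 4.2. Weighting the candidate rewards

Fix $\beta,\varepsilon\in(0,1/2]$ and set

$$n=d+1,\qquad \kappa=\beta/15,\qquad c=\kappa^2,\qquad \lambda=1-10\kappa,\qquad R=(8n/\varepsilon)^2 .$$

A *hypothesis* $h\in\mathbb R^n$ stands for a positive multiple of $(\theta,\xi)$. For $z\in X$, define

$$v_k(z)=\tfrac1K\,(z-x_k,\ 1),\qquad V_k=\{b\,v_k(z):b\in[0,1],\ z\in X\}.$$

The point $b\,v_k(z)$ represents moving a fraction $b$ of the way from $x_k$ to $z$. If the *learner* later reaches $z$, the true hypothesis satisfies $\langle h,v_k(z)\rangle\ge0$.

The *observer* does not know where the current phase will end. It therefore considers a weight function $W_k^z$ on hypotheses for every possible endpoint $z\in X$. Each $W_0^z$ is the uniform probability density on the ball $B_R$ of radius $R$ about the origin. After the *observer* chooses $u_k\in V_k$, the weights become

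$$W_k^z(h)=e^{-\langle h,u_k\rangle}\,\mathbf 1\{\langle h,v_k(z)\rangle\ge0\}\,\min\Big\{e^{c}\,W_{k-1}^{x_k}(h),\ e^{\lambda\langle h,v_k(z)\rangle}\,W_{k-1}^z(h)\Big\}.\tag{1}$$

The first factor credits the *observer* with its gain under $h$. The minimum chooses between closing the phase now, for a fee $c$, and keeping it open at a charge proportional to the prophet's gain. A hypothesis is thus heavy when the *observer* trails the prophet under it. All these functions are log-concave, since products and minima preserve log-concavity.

We need one move $u_k$ that keeps the total mass of $W_k^z$ at most one for all $z$ at once. Let $w$ be a log-concave probability density on $\mathbb R^n$, and let $V\ni0$ be compact and convex. Put

$$\mu(v)=\mathbb E_w\langle h,v\rangle,\qquad \|v\|_w=\big(\mathbb E_w\langle h,v\rangle^2\big)^{1/2},$$

$$\mu^*=\max\{\mu(u):\ u\in V,\ \|u\|_w\le3\mu(u),\ \mu(u)\le3c\}.\tag{2}$$

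This program seeks the best small move whose mean gain is comparable to its uncertainty. Call $u\in V$ *admissible* if

$$\|u\|_w\le4\mu(u)\qquad\text{and}\qquad(1-\kappa)\mu^*\le\mu(u)\le4c .$$

Every maximizer of (2) is admissible. The slack allows for sampling errors.

**Lemma 2 (One move for all futures).** *Let $u$ be admissible for $(w,V)$. For every $v\in V$ and every function $g\ge0$ with $\int g\le1$,*

$$\int e^{-\langle h,u\rangle}\,\mathbf 1\{\langle h,v\rangle\ge0\}\,\min\big\{e^cw(h),\ e^{\lambda\langle h,v\rangle}g(h)\big\}\,dh\le1 .$$

*Proof.* See Appendix B. □

The proof rests on a dichotomy. If a future $v$ would refute a noticeable share of the hypotheses, the removed mass pays for the fee. Otherwise, log-concavity forces $\|v\|_w\le3\mu(v)$, so the *observer* could already have moved in that direction.

> **Algorithm 1** Outrunning a *learner*
>
> **input** $K,\beta,\varepsilon$
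>
> **for** $k=1$ **to** $K$ **do**
>
> 1. Observe $x_k$, and normalize $W_{k-1}^{x_k}$ to a probability density $w$.
> 2. Choose $u_k=b_k\,v_k(z_k)$ admissible for $(w,V_k)$.
> 3. Play a policy $\sigma_k$ with $x(\sigma_k)=x_k+b_k(z_k-x_k)$.
> 4. Store $x_k$ and $u_k$. Together with the earlier ones, they determine every $W_k^z$ through (1).
>
> **end for**

### 4.3. The guaranteed lead

**Theorem 1 (Outrunning any learner).** *Let*

$$D=24+n\ln R,\qquad m=\lceil675\,\beta^{-3}D\rceil=O\big(\beta^{-3}d\log(d/\varepsilon)\big).$$

*For every sequence $x_1,\dots,x_K\in X$, and simultaneously for all $\|\theta\|\le1$, Algorithm 1 satisfies*

$$\mathrm{Lead}\ \ge\ (1-\beta)\max\{\Gamma_m(J),0\}-\xi-\varepsilon .$$

*Moreover, $\frac1K\sum_{i\le k}(\mathcal J(\sigma_i)-J_i)\ge-\xi-\varepsilon$ for every $k\le K$.*

*Proof.* See Appendix B. □

The algorithm knows neither $J$ nor $\xi$, and $m$ does not depend on $K$. Taking $\varepsilon=K^{-2}$ puts a logarithm of $K$ in $m$. The *observer*'s cumulative return then never falls more than $1/K$ below that of an improving *learner*.

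Substituting Lemma 1 gives explicit rates.

**Corollary 1.** *Take $\beta=1/2$ and an improving learner with total gain $\Delta$. If its curve is a straight line and $K\ge2m+2$, then*

$$\mathrm{Lead}\ge\frac{\Delta}{8m}-\varepsilon .$$

*If its curve is concave, then*

$$\mathrm{Lead}\ge\frac{\Gamma_1}{2m}-\frac{\Delta}{2K}-\varepsilon .$$

For $0<\Delta\le1$, choosing $\varepsilon$ as a small constant times $(\Delta/d)^2$ makes the first bound $\Omega\big(\Delta/(d\log(2d/\Delta))\big)$. The second says that, up to the additive errors, the *observer* avoids a fraction $1/(2m)$ of the regret of any *learner* whose progress slows over time.

## 5. Working from trajectories

### 5.1. One rollout per policy

Suppose now that the *observer* sees one trajectory of each $\pi_k$. Let $\hat x_k$ be the feature vector at a random time $t$ drawn with probability $(1-\gamma)\gamma^t$. Then $\|\hat x_k\|\le1$, and $\hat x_k$ has mean $x_k$ given $\pi_k$ and the past. The *learner* may use the same trajectories for its own updates.

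Let $L=\lceil K^{2/3}\rceil$. The *observer* plays arbitrarily for $L-1$ rounds. From round $L$ on, it averages the last $L$ vectors $\hat x_i$ and projects the average onto $X$. It passes the result to Algorithm 1, run with horizon $K-L+1$.

**Theorem 2 (Lead from single trajectories).** *Against an improving learner, with probability at least $1-\nu$,*

$$\mathrm{Lead}\ \ge\ (1-\beta)\Gamma_{m+1}(J)-\varepsilon-\frac{8L}{K}-5\sqrt{\frac{8\ln(2K/\nu)}{L}} .$$

*Proof.* See Appendix C. □

### 5.2. Implementation

Although (1) defines infinitely many functions, each round uses only one of them, and only through its first two moments.

**Proposition 2 (Computation).** *With probability at least $1-\nu$, Algorithm 1 can be carried out with $\mathrm{poly}(|\mathcal S|,|\mathcal A|,d,K,1/\beta,1/\varepsilon,1/\nu)$ arithmetic operations and $K$ second-order cone programs of polynomial size.*

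*Proof.* See Appendix C. □

## 6. Hard environments

Three one-state environments show the limits of any *observer*, deterministic or randomized.

### 6.1. Hidden signs

In the first environment, the *learner* improves one feature at a time. Nothing can be inferred about the features it has not yet touched.

**Theorem 3 (Converse for every curve).** *Let $0=J_1\le\dots\le J_K\le1$ and $d\ge1$. There is an MDP with $d$ features in which every observer, even one that knows $J$, has*

$$\mathbb E\,\mathrm{Lead}\le\Gamma_d(J)$$

*for some reward and some learner with curve $J$.*

*Proof.* See Appendix D. □

The best lead that can be guaranteed on a curve $J$ therefore lies between $(1-\beta)\Gamma_m(J)-\varepsilon$ and $\Gamma_d(J)$. By Lemma 1, it never exceeds $\Delta/d$.

### 6.2. Hidden digits

In the second environment, the *learner* discovers the digits of $\theta$ one by one. Each feature then supports several unpredictable phases.

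**Theorem 4 (The logarithm is necessary).** *Let $d\ge2$, $\ell\ge1$ and $N=(d-1)\ell$, and let $K$ be a multiple of $N$. There is an MDP with $d$ features in which every observer has $\mathbb E\,\mathrm{Lead}\le0$ against some reward and improving learner satisfying*

$$\Gamma_{m'}(J)\ge\frac{16^{-\ell}}{6d}\qquad\text{for all }1\le m'\le N/2 .$$

*Proof.* See Appendix D. □

Suppose that an *observer* guarantees $\mathbb E\,\mathrm{Lead}\ge c_0\Gamma_{m'}-\varepsilon$ for a constant $c_0>0$, on all improving *learners* and all horizons. Take the largest $\ell$ with $c_016^{-\ell}>6d\varepsilon$. For all sufficiently small $\varepsilon\le d^{-2}$, Theorem 4 forces $m'=\Omega(d\log(d/\varepsilon))$. This is the order in Theorem 1.

### 6.3. A hidden cliff

In many online learning bounds, $d\log(1/\varepsilon)$ can be replaced by the logarithm of the number of hypotheses. That is false here.

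Take actions $1,\dots,K$ and $K$ rewards, with $r_j(i)=i/K$ for $i\le j$ and $r_j(i)=-1$ otherwise. Draw $j$ uniformly, and let the *learner* play $\min(k,j)$. Once it has stopped, it is optimal. Until then, $j$ is conditionally uniform on $\{k,\dots,K\}$. Playing $i>k$ gains $(i-k)/K$ for at most $K$ values of $j$ and loses at least $1$ for $i-k$ values. Playing $i<k$ always loses. Hence $\mathbb E\,\mathrm{Lead}\le0$.

Yet Lemma 1(B) gives $\mathbb E\,\Gamma_{m'}\ge1/(6m')-O(1/K)$ for every $m'$. No analogue of Theorem 1 can therefore hold with $\log K$ in place of $d$.

## 7. Related work

The closest work is that of Jacq et al. (2019), from which we take the setting and the goal of outperforming the *learner*. They invert soft policy improvements, and Ramponi et al. (2020) invert gradient steps. When such a model is correct, it can yield the optimal policy, which is far more than our guarantee. Theorem 3 shows that this requires information beyond improvement.

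Abdel Sadek et al. (2026) also avoid specifying an update rule. For a no-regret *learner*, they bound the predictor's regret by the *learner*'s bound plus a constant, through copying, and they show that the full reward cannot be recovered. Brown et al. (2019a) extrapolate empirically from ranked demonstrations, including rankings given by training time. Brown et al. (2019b) prove a sufficient condition for beating a demonstrator. It assumes a small reward error and feature expectations close to those of an optimal policy. Syed & Schapire (2008) can beat an expert by playing a maximin policy when the signs of the reward weights are known. Proposition 1 shows the limit of applying that principle round by round. We know of no earlier bound that derives a positive lead from improvement alone.

Online inverse optimization also works without reward feedback (Bärmann et al., 2017; Gollapudi et al., 2021), and now has regret bounds that are polynomial in $d$ and independent of the horizon (Dewasurendra, 2026; Cai et al., 2026). There the feasible set changes over time, and the bounds limit how far one trails the observed agent. Our feasible set is fixed, so matching the agent is trivial. The difficulty is to make the regret against it negative, by an amount that can be linear in $K$.

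Several ingredients of the proof are borrowed. Giving more weight to the rewards under which one performs badly is the idea of Syed & Schapire (2008). Log-concave weights and the final volume argument appear in Paes Leme et al. (2022). The dichotomy in Lemma 2 uses the inequality of Grünbaum (1960), as cutting-plane methods do. Keeping one offline cost for each possible endpoint follows the work functions of competitive analysis (Koutsoupias & Papadimitriou, 1995). What we add is the staircase benchmark, the recursion (1) that tracks it while preserving log-concavity, and a move that controls all endpoints together.

## 8. Conclusion

Knowing that an agent improves is enough to earn more than it does. The guaranteed advantage is the part of its learning curve that a staircase with about $d$ steps cannot capture. A *learner* that progresses in $d$ sudden jumps may give nothing away, while one that progresses gradually can always be outrun.

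These results assume known dynamics and linear rewards. The constants are large, and we make no claim about empirical performance. We have not determined the optimal dependence on $\beta$, nor whether the logarithm is needed for particular curves such as the straight line.

## Appendix

### A. Proof of Lemma 1

**(A)** Use at most $m$ phases of length at most $\lceil K/m\rceil$. Each has at most $K/m$ nonzero terms, and each term is at most the gain within that phase. These gains sum to at most $\Delta$.

**(B)** Let the phases end at $t_1<\dots<t_I=K$, with $I\le m$. Put $t_0=0$, $J_0=J_1$ and $g_i=J_{t_i}-J_{t_{i-1}}$. The $j$-th round of phase $i$ contributes at least $(g_i-j\delta)_+$, and the phase has at least $g_i/\delta$ rounds. Its total contribution is therefore at least

$$\sum_{j\ge1}(g_i-j\delta)_+\ \ge\ \frac{g_i^2}{2\delta}-\frac{g_i}{2},$$

because the trapezoid rule overestimates the integral of the convex function $t\mapsto(g_i-t)_+$. Now use $\sum_i g_i=\Delta$ and $\sum_i g_i^2\ge\Delta^2/m$.

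**(C)** For $1\le t<K$, consider the ramp $J^{(t)}_k=\min(k-1,t)$. It has total gain $t$, and $K\Gamma_1(J^{(t)})=t(t+1)/2$. By (B),

$$K\Gamma_m(J^{(t)})\ge\frac{t^2}{2m}-\frac t2\ge\frac{K\Gamma_1(J^{(t)})}{m}-t .$$

Every concave nondecreasing curve is a constant plus a nonnegative combination of ramps. The quantities $\Gamma_1$ and $\Delta$ are linear in $J$. The gap $\Gamma_m$ is a minimum of linear functions, hence superadditive and positively homogeneous. Summing the inequalities for the ramps proves the claim. □

### B. Proofs of Lemma 2 and Theorem 1

We use the following facts (Lovász & Vempala, 2007, Section 5). A nonzero linear functional $Z$ of a vector with a log-concave density has a log-concave density, and:

- **(F1)** $\mathbb P(Z\le\mathbb EZ)\ge1/e$.
- **(F2)** The density of $Z$ is at most $1/\sqrt{\operatorname{Var}Z}$.
- **(F3)** $\mathbb P\big(|Z|>t\sqrt{\mathbb EZ^2}\big)\le e^{1-t}$ for all $t\ge0$.

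Integrating (F3) gives $\mathbb E|Z|^j\le e\,j!\,(\mathbb EZ^2)^{j/2}$.

**Proof of Lemma 2.** Expectations are under $w$. Recall that $\kappa\le1/30$ and $c\le1/900$. Put

$$Y=\langle h,u\rangle,\qquad Z=\langle h,v\rangle,\qquad a=\mathbb EY\in[0,4c].$$

On $\{w>0\}$, define

$$f=\mathbf 1\{Z\ge0\}\min\{1,\ e^{\lambda Z-c}g/w\}\in[0,1],\qquad p=1-\mathbb Ef .$$

Since $\int g\le1$, we have

$$\mathbb E[fe^{-\lambda Z}]\le e^{-c}.\tag{3}$$

The integral in the lemma equals $e^c\,\mathbb E[fe^{-Y}]$, so we must show that $\mathbb E[fe^{-Y}]\le e^{-c}$.

*Step 1: expansion.* Let $y=\|u\|_w\le4a<0.02$. The moment bound gives

$$\mathbb E[e^{-Y}-1+Y]\le\frac{y^2}{2}+e\sum_{j\ge3}y^j\le y^2\le16a^2,$$

and the variable inside this expectation is nonnegative. Since $\mathbb E(1-f)^2\le p$, Cauchy–Schwarz gives $\mathbb E[fY]\ge a-4a\sqrt p$. Hence

$$\mathbb E[fe^{-Y}]\le1-p-a\,(1-4\sqrt p-16a).\tag{4}$$

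Using $4\sqrt p\le\frac14+16p$ and $16a\le\frac1{12}$, the right side is at most $1-\frac{11}{12}p-\frac23a$. If $p\ge\frac{12}{11}c$ or $a\ge\frac32c$, this is at most $1-c\le e^{-c}$, and we are done. Assume from now on that

$$p<\tfrac{12}{11}c,\qquad a<\tfrac32c .\tag{5}$$

*Step 2: the direction $v$ was available.* We claim that $\|v\|_w\le3\mu(v)$. This is clear if $v=0$. Otherwise, $f$ vanishes on $\{Z<0\}$, so $\mathbb P(Z<0)\le p<0.002$. By (F1), $\mathbb EZ>0$. By (F1) and (F2),

$$\frac{\mathbb EZ}{\sqrt{\operatorname{Var}Z}}\ge\mathbb P(0\le Z\le\mathbb EZ)\ge\frac1e-0.002>\frac1{\sqrt8}.$$

Thus $\mathbb EZ^2\le9(\mathbb EZ)^2$, as claimed.

The segment from $0$ to $v$ lies in $V$, so $\mu^*\ge\min\{3c,\mu(v)\}$. Admissibility and (5) give $\mu^*\le a/(1-\kappa)<3c$. Therefore

$$a\ge(1-\kappa)\mu(v)\ge0.\tag{6}$$

*Step 3: comparison.* By (5), $\sqrt p\le1.05\kappa$ and $16a\le24\kappa^2\le0.8\kappa$. Then (4) and (6) give

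$$\mathbb E[fe^{-Y}]\le1-p-(1-5\kappa)a\le1-p-(1-6\kappa)\mu(v).$$

Cauchy–Schwarz and Step 2 give

$$\mathbb E[fZ]\le\mu(v)+\sqrt p\,\|v\|_w\le(1+4\kappa)\mu(v).$$

Since $e^{-\lambda Z}\ge1-\lambda Z$ and $\lambda(1+4\kappa)\le1-6\kappa$,

$$\mathbb E[fe^{-\lambda Z}]\ge1-p-(1-6\kappa)\mu(v).$$

So $\mathbb E[fe^{-Y}]\le\mathbb E[fe^{-\lambda Z}]$, and (3) finishes the proof. □

**Proof of Theorem 1.** All vectors $v_k(z)$ and $u_k$ have norm at most $3/K$.

*Step 1: closed form of the weights.* Let $C_k^z$ be the set of $h\in B_R$ such that

$$\langle h,v_i(x_j)\rangle\ge0\quad(1\le i<j\le k),\qquad \langle h,v_i(z)\rangle\ge0\quad(1\le i\le k).$$

Define $H_0^z=0$ and

$$H_k^z(h)=\min\{H_{k-1}^{x_k}(h)+c,\ H_{k-1}^z(h)+\lambda\langle h,v_k(z)\rangle\}.$$

We have $C_k^z=C_{k-1}^{x_k}\cap C_{k-1}^z\cap\{\langle h,v_k(z)\rangle\ge0\}$. Induction on (1) therefore gives

$$W_k^z(h)=\frac{\mathbf 1\{h\in C_k^z\}}{\operatorname{vol}B_R}\,e^{F_k^z(h)},\qquad F_k^z(h)=H_k^z(h)-\sum_{i\le k}\langle h,u_i\rangle .\tag{7}$$

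Unrolling the recursion, with $E$ the set of rounds at which the first branch is taken,

$$H_k^z(h)=\min_{E\subseteq\{1,\dots,k\}}\Big\{c|E|+\lambda\sum_{i\le k,\ i\notin E}\langle h,v_i(z_i^E)\rangle\Big\}.\tag{8}$$

Here $z_i^E=x_j$ for the smallest $j\in E$ with $j>i$, and $z_i^E=z$ if there is no such $j$.

It follows that $F_k^z$ is concave and $6$-Lipschitz. The convex set $C_k^z$ contains the ball of radius $R/6$ about $(0,R/2)\in\mathbb R^d\times\mathbb R$. So $W_k^z$ is log-concave with positive mass, and the algorithm is well defined.

*Step 2: the invariant.* We show by induction that $\int W_k^z\le1$ for all $z\in X$. This holds for $k=0$. If it holds at $k-1$, the normalized density $w$ of round $k$ satisfies $w\ge W_{k-1}^{x_k}$. Apply Lemma 2 to (1), with $v=v_k(z)$ and $g=W_{k-1}^z$.

*Step 3: from total mass to the true reward.* Fix $k\le K$ and $0<\eta\le R/4$, and let $h_0=\eta(\theta,\xi)$. Then $\|h_0\|\le3\eta$, and for $i\le j$,

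$$\langle h_0,v_i(x_j)\rangle=\eta\,(J_j-J_i+\xi)/K\ge0 .\tag{9}$$

Consider the unit ball about $h_0+(0,3)$. Each of its points $h$ is within distance $4$ of $h_0$, so it lies in $B_R$. It also satisfies $\langle h,v_i(x_j)\rangle\ge3/K-3/K=0$ for $i\le j$. This ball is thus contained in $C_k^{x_k}$.

By Step 2 and the Lipschitz bound, $1\ge R^{-n}\exp(F_k^{x_k}(h_0)-24)$, that is, $F_k^{x_k}(h_0)\le D$. Since $\langle h_0,u_i\rangle=\eta(\mathcal J(\sigma_i)-J_i+b_i\xi)/K$, we obtain

$$\frac1K\sum_{i\le k}\big(\mathcal J(\sigma_i)-J_i\big)+\xi\ \ge\ \frac{H_k^{x_k}(h_0)-D}{\eta}.\tag{10}$$

Using $\ln t\le t/e$, we have $D\le24+6n^2/\varepsilon\le9n^2/\varepsilon$, so $4D/R\le\varepsilon$. By (8) and (9), $H_k^{x_k}(h_0)\ge0$. Taking $\eta=R/4$ in (10) proves the second assertion of the theorem.

*Step 4: the staircase.* Take $k=K$ and write $G=\max\{\Gamma_m(J),0\}$. All terms in (8) are nonnegative at $h_0$. A set with $|E|\ge m$ costs at least $cm$. If $|E|<m$, the elements of $E\cup\{K\}$ are the ends of at most $m$ phases. Rounds in $E$ have $J_{\bar i}-J_i=0$, so by (9) such a set costs at least $\lambda\eta G$. Hence

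$$\mathrm{Lead}+\xi\ge\min\{cm/\eta,\ \lambda G\}-D/\eta .$$

If $\lambda G\le4cm/R$, take $\eta=R/4$ to get at least $\lambda G-\varepsilon$. Otherwise, take $\eta=cm/(\lambda G)<R/4$ to get $\lambda G\,(1-D/(cm))$. Since $\lambda=1-2\beta/3$ and $D/(cm)\le\beta/3$, both bounds are at least $(1-\beta)G-\varepsilon$. □

### C. Proofs for Section 5

**Proof of Theorem 2.** Let $K'=K-L+1$. For $j\le K'$, let $\tilde x_j$ be the projection onto $X$ of $\frac1L\sum_{i=j}^{j+L-1}\hat x_i$, and put $\tilde J_j=\langle\theta,\tilde x_j\rangle$.

A sum of $L$ martingale differences in Euclidean space, each of norm at most $2$, has norm at least $t$ with probability at most $2e^{-t^2/(8L)}$ (Pinelis, 1994, Theorem 3.5). Projection onto $X$ does not increase the distance to a point of $X$. By a union bound, with probability at least $1-\nu$, every $\tilde x_j$ is within

$$\zeta=\sqrt{8\ln(2K/\nu)/L}$$

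of $\frac1L\sum_{i=j}^{j+L-1}x_i$. On this event, monotonicity gives

$$J_j-\zeta\le\tilde J_j\le J_{j+L-1}+\zeta .$$

The moving average of $J$ is nondecreasing, so $\tilde J$ has drawdown at most $2\zeta$. By telescoping, $\sum_{j\le K'}(J_{j+L-1}-J_j)\le2L$.

Take any partition of $\{1,\dots,K'\}$ into at most $m$ phases. Adding the remaining $L-1$ rounds as one more phase adds at most $2L$ to the staircase sum of $J$. Therefore

$$\sum_{j\le K'}(\tilde J_{\bar j}-\tilde J_j)\ge\sum_{j\le K'}(J_{\bar j}-J_j)-2L-2\zeta K\ge K\Gamma_{m+1}(J)-4L-2\zeta K .$$

Theorem 1, applied to the sequence $(\tilde x_j)$, now gives

$$\sum_{j\le K'}\big(\mathcal J(\sigma_{j+L-1})-\tilde J_j\big)\ge(1-\beta)K\Gamma_{m+1}(J)-4L-4\zeta K-\varepsilon K .$$

Replacing $\tilde J_j$ by $J_{j+L-1}$ costs at most $2L+\zeta K$. The first $L-1$ rounds cost at most $2L$. Dividing by $K$ proves the bound. □

**Proof of Proposition 2.** By (7), evaluating $W_{k-1}^{x_k}(h)$ requires only the $O(k^2)$ values $H_i^{x_j}(h)$ with $i<j\le k$, and $O(k^2)$ linear inequalities. The logarithm of this function is concave and $6$-Lipschitz on its convex support, which lies between known balls of radii $R/6$ and $R$. Such a density can be sampled to any inverse-polynomial total variation error with polynomially many evaluations and arithmetic operations (Applegate & Kannan, 1991; Lovász & Vempala, 2007).

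Let $\tau=\kappa/10$. In coordinates where $\mathbb E_w[hh^\top]$ is the identity, (F3) bounds the fourth moment of each coordinate by a constant. By Chebyshev's inequality, polynomially many samples give an empirical mean $\hat\mu$ and an empirical norm $\|\cdot\|_{\hat w}$ such that, with probability at least $1-\nu/K$,

$$|\hat\mu(u)-\mu(u)|\le\tau\|u\|_w,\qquad\big|\|u\|_{\hat w}-\|u\|_w\big|\le\tau\|u\|_w\qquad\text{for all }u .$$

Maximize $\hat\mu(u)$ over $u\in V_k$, subject to $\|u\|_{\hat w}\le3.5\,\hat\mu(u)$ and $\hat\mu(u)\le3.5\,c$. This is a second-order cone program, because $V_k$ is a linear image of the polytope of occupancy measures scaled by a factor in $[0,1]$. Its solution also provides the occupancy measure of $\sigma_k$.

As $\tau\le1/300$, every maximizer of (2) is feasible for this program, with empirical value at least $(1-3\tau)\mu^*$. The solution $u$ satisfies $(1-4.5\tau)\|u\|_w\le3.5\,\mu(u)$, so $\|u\|_w\le4\mu(u)$. Consequently,

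$$(1-\kappa)\mu^*\le\frac{1-3\tau}{1+4\tau}\,\mu^*\le\mu(u)\le\frac{3.5\,c}{1-4\tau}\le4c .$$

Thus $u$ is admissible. A union bound over the rounds completes the proof. □

### D. Proofs of the impossibility results

All MDPs below have one state, so a policy is a distribution over actions.

**Proof of Proposition 1.** Take actions $t\in\{J_1,\dots,J_K\}$ with $\phi(t)=(t,-t^2)$. The *learner* plays action $J_k$ at round $k$. Under $\theta=(1,0)$, its curve is $J$.

Fix $k$ and consider $\theta'=(J_k,1/2)$. The reward $J_kt-t^2/2$ increases up to its unique maximum at $t=J_k$. A *learner* that plays $J_1,\dots,J_k$ and then stays at $J_k$ is improving for $\theta'$, and it produces the same history up to round $k$. Safety for $\theta'$ forces the *observer* to play action $J_k$ almost surely. □

**Proof of Theorem 3.** Let $t_1<\dots<t_I=K$, with $I\le d$, be the ends of phases attaining $\Gamma_d(J)$. Put $t_0=0$, $J_0=0$ and $g_i=J_{t_i}-J_{t_{i-1}}$. The actions are $a\in\{-1,1\}^I$, with features $\phi(a)=(a_i\sqrt{g_i})_{i\le I}$, padded with zeros. Their norm is $\sqrt{J_K}\le1$. Draw $\omega$ uniformly from $\{-1,1\}^I$ and set $\theta=\phi(\omega)$, so that $r(a)=\sum_i\omega_ia_ig_i$.

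At a round $k$ of phase $i$, the *learner* draws the coordinates of $a$ independently:

- For $j<i$, it sets $a_j=\omega_j$.
- The coordinate $a_i$ has mean $\omega_i(J_k-J_{t_{i-1}})/g_i$, or mean zero if $g_i=0$.
- For $j>i$, the coordinate $a_j$ is uniform.

Its return is exactly $J_k$. The signs $\omega_j$ with $j>i$ are independent of everything the *observer* has seen. Hence

$$\mathbb E\mathcal J(\sigma_k)\le\sum_{j\le i}g_j=J_{\bar k}.$$

The lead averaged over $\omega$ is at most $\Gamma_d(J)$, so the bound holds for some $\omega$. □

**Proof of Theorem 4.** Let $q=d-1$. Draw independent uniform signs $\omega_{ij}$ for $i\le q$ and $j\le\ell$, and put $\rho_i=\sum_j\omega_{ij}4^{-j}$. The actions are all vectors $a\in\mathbb R^q$ of the same form with digits in $\{-1,0,1\}$. Set

$$\phi(a)=\Big(\frac{2a}{\sqrt q},\ -\frac{2\|a\|^2}{q}\Big),\qquad\theta=\Big(\frac{\rho}{\sqrt q},\ \frac12\Big).$$

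Both have norm at most one, since $|a_i|,|\rho_i|\le1/3$. The reward is

$$r(a)=\big(\|\rho\|^2-\|a-\rho\|^2\big)/q .$$

Order the $N$ signs by increasing $j$, and split the run into $N$ blocks of equal length. In block $t$, the *learner* plays the conditional mean of $\rho$ given the first $t$ signs. This action maximizes the conditional expected reward, and the *observer* knows nothing beyond those signs. The lead averaged over $\omega$ is therefore at most zero, so the expected lead is at most zero for some $\omega$.

It remains to examine the curve, for an arbitrary $\omega$. When $\omega_{ij}$ is revealed, the error in coordinate $i$ changes from $\omega_{ij}4^{-j}+\chi$ to $\chi$, where $|\chi|\le4^{-j}/3$. The return increases by

$$\frac{16^{-j}+2\omega_{ij}4^{-j}\chi}{q}\ge\frac{16^{-\ell}}{3q}.$$

In particular, the *learner* is improving. Given at most $N/2$ phases, at least half of the blocks contain no end of a phase. For each round $k$ in such a block, $\bar k$ lies in a later block, so $J_{\bar k}-J_k\ge16^{-\ell}/(3q)$. Averaging over the rounds gives $\Gamma_{m'}(J)\ge16^{-\ell}/(6d)$. □
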